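# An asymptotically optimal rule for selecting a histogram with unequal cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone showed that cross-validation is asymptotically optimal, under integrated squared error, among algebraically many histograms with equal cells. Here a truncated and penalized form of his rule is shown to be almost surely optimal among *all* rectangular grids on the unit cube in dimension $d\ge2$, whatever the number and widths of the cells. The density must be bounded, have marginals bounded away from zero, and satisfy a lower bound on the bias. It need not be smooth. For $d=1$ the corresponding conclusion is unattainable over Hölder densities of any exponent below one, but is attainable over nonconstant absolutely continuous densities with square integrable derivative. For bounded densities on $\mathbb R^d$ satisfying Stone's bias condition with exponent $\beta$, truncated cross-validation is optimal among $\exp\{o(n^{1/(1+\beta)})\}$ arbitrary partitions. This order is sharp when $\beta<2$.

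*Key words and phrases.* Irregular histogram, cross-validation, oracle loss, Poissonization.

## 1. Statement of the main results

Consider independent observations $X_1,X_2,\dots$ from a distribution $P$ on $\mathbb R^d$ with density $p$. Assume throughout that $\tau=\operatorname{ess\,sup}p<\infty$, and write $P_n$ for the empirical distribution of the first $n$ observations. A *partition* $h$ is a countable family of disjoint Borel cells $I$, with volumes $0<|I|<\infty$, outside whose union $p$ vanishes. Put $p_{nh}=P_n(I)/|I|$ and $p_h=P(I)/|I|$ on $I$, and
$$L_{nh}=\int(p_{nh}-p)^2,\qquad B_h=\int(p_h-p)^2 .$$
A rule $\hat h_n$ with values in a nonempty collection $H_n$ is *asymptotically optimal* if
$$L_{n\hat h_n}\Big/\inf_{h\in H_n}L_{nh}\to1\quad\text{with probability one.}$$

With $N_I=nP_n(I)$ and $0<T\le\infty$, define
$$K_{nh}(T)=\sum_{I\in h}\left[\frac{N_I^2}{n^2|I|}-\frac{2N_I}{n}\min\Big\{\frac{N_I-1}{n|I|},\,T\Big\}\right].$$
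For equal cells, $K_{nh}(\infty)$ is the criterion of Stone (1985).

A *grid* on $Q=[0,1)^d$ is a product of $d$ partitions of $[0,1)$, each into finitely many intervals $[s,t)$ of arbitrary lengths. Their interior endpoints are the *cuts*. Each interval of the $j$th partition defines a *slab*, the set of points of $Q$ whose $j$th coordinate lies in it. Let $w_h$ be the largest $(d-1)$-dimensional volume of a face of a cell. Let $k_h$ be the number of slabs containing an observation, summed over the coordinates, so that $d\le k_h\le dn$.

Let $\tau_n=1+\lceil\max p_{nh^0}\rceil$, where $h^0$ has $\lfloor n^{1/(2d)}\rfloor$ equal intervals in each coordinate. Given a constant $A$, set
$$\ell_h=\Big\lceil A+\log\frac{dn\tau_n}{k_h}\Big\rceil,\qquad K^*_{nh}=K_{nh}(\tau_n\ell_h)+\frac{\tau_nk_h\ell_h^3}{n}.$$
Let $\hat h_n$ minimize $K^*_{nh}$ over $H_n$ to within $1/n$.

**CONDITION 1.** The density vanishes outside $Q$. There are constants $\kappa,\alpha,\beta>0$ such that each one-dimensional marginal density is at least $\kappa$ on $[0,1)$, and $B_h\ge\alpha w_h^\beta$ for every grid $h$.

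The bias bound holds in the following situation, as is verified in Section 3.

(∗) For two values of $j$, every hyperplane $\{y_j=s\}$, $0\le s\le1$, meets a relatively open subset of $[0,1]^d$ on which some derivative $\partial^rp/\partial y_j^r$, $r\ge1$, is continuous and nonzero.

Thus two continuous nonzero partial derivatives near the diagonal suffice, however rough $p$ is elsewhere. Every positive density that is analytic on the closed cube and depends on at least two coordinates satisfies (∗), and hence Condition 1.

**THEOREM 1.** *There is a universal constant $A_0$ with the following property. If $d\ge2$, $A\ge A_0$ and Condition 1 holds, then $\hat h_n$ is asymptotically optimal when $H_n$ is the set of all grids. More generally, it is asymptotically optimal for any collections $H_n$ of grids, possibly data dependent, such that $\inf_{H_n}L_{nh}\to0$ with probability one.*

The benchmark in Theorem 1 may place every cut with knowledge of both $p$ and the sample. The rule uses none of $\tau,\kappa,\alpha,\beta$. No attempt is made here to find a small value of $A_0$ or a fast algorithm.

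The next theorem needs no assumption on the support or the marginals. Write $v_h=\sup_{I\in h}|I|$. For equal cells the following is Stone's condition.

**CONDITION 2.** For some $\alpha,\beta>0$, $B_h\ge\alpha\min(v_h^\beta,1)$ for all $h\in\bigcup_nH_n$.

**THEOREM 2.** *Let $d\ge1$, and let $H_n$ be finite nonrandom collections of partitions satisfying Condition 2. If $T_n\to\infty$ and $T_n\log(n\,\#H_n)=o(n^{1/(1+\beta)})$, then a minimizer of $K_{nh}(T_n)$ is asymptotically optimal.*

Such a sequence $T_n$ exists whenever $\log\#H_n=o(n^{1/(1+\beta)})$. The choice $T_n=\log n$ covers every case of Stone's theorem. The next result shows that Theorem 1 has no univariate counterpart, and that $o$ cannot be replaced by $O$ in this cardinality bound when $\beta<2$.

**THEOREM 3.** *Let $d=1$, $0<\beta<2$, $0<\sigma<\beta/2$ and $M>1$. There are collections $H_n$ of grids with $\log\#H_n=O(n^{1/(1+\beta)})$, and a family $\mathcal F$ of densities on $[0,1)$, with the following properties.*

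*(a) Each $p\in\mathcal F$ takes values in $[1/2,3/2]$, is Hölder continuous with exponent $\sigma$, and satisfies Condition 2 with exponent $\beta$. Also $B_h\ge cv_h^3$ for every grid, with $c>0$.*

*(b) For every sequence of density estimates $\hat p_n$ there is a $p\in\mathcal F$ with*
$$\limsup_n\Pr\Big(\int(\hat p_n-p)^2\ge M\min_{H_n}L_{nh}\Big)\ge\tfrac12 .$$

One derivative removes this obstruction.

**THEOREM 4.** *Let $d=1$ and let $H_n$ be any collections of grids, for instance all grids. The rule of Section 5 is asymptotically optimal for every nonconstant, absolutely continuous density on $[0,1)$ with $\int(p')^2<\infty$.*

The closest extensions of Stone's theorem are those of Lerasle (2012) and Arlot and Lerasle (2016); see also Celisse (2014). Lerasle obtains leading constant one under a complexity condition, which he verifies for algebraically many histograms with cell volumes at least $c/n$. Theorem 5 of Arlot and Lerasle treats finite collections with cell volumes at least $1/n$. Its remainder involves $(\log\#H_n)^2/n$, whereas Lemma 1 below gives the first power of the logarithm and allows arbitrarily small cells.

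For rich families of irregular partitions, Barron, Birgé and Massart (1999) and Simensen, Christensen and Hjort (2025) give risk bounds up to constant or logarithmic factors. Kogure (1987) studies the best nonrandom cells in one dimension. I know of no earlier rule whose loss is asymptotically equal to the smallest loss over all grids.

## 2. Motivation for $K^*_{nh}$

Apart from a constant, the only unknown term in $L_{nh}$ is $-2\sum P_n(I)P(I)/|I|$. Cross-validation (Rudemo, 1982) essentially replaces $P(I)/|I|$ by $(N_I-1)/(n|I|)$. This fails when the cuts are free, since a tiny cell around three observations makes the criterion very negative. The quantity being estimated is at most $\tau$, so little is lost by truncating the estimate at a level $T$ well above $\tau$.

Searching over $k$ cuts then causes an error of order $Tk\log(n/k)/n$. The penalty dominates this error, in the manner of the complexity penalties of Barron, Birgé and Massart (1999). In one dimension such a penalty is at least as large as the variance of the histogram. In higher dimensions one cut creates many cells, so the penalty can be negligible. The proof must establish this for every grid of small loss, including grids fitted around individual observations.

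## 3. Proofs of Theorems 1 and 2

For a cell $I$ write
$$N=nP_n(I),\quad\lambda=nP(I),\quad m=n|I|,\quad q=\lambda/m\le\tau,\quad D=|N-\lambda| .$$
Sums without an index run over the cells. Then $nL_{nh}=nB_h+\sum D^2/m$. For a given $T$ put
$$S_h=\sum\frac{TD^2}{Tm+D},\qquad V_h=\sum\frac{T\lambda}{1+Tm},\qquad R_h=nB_h+S_h\le nL_{nh},$$
$$Z_n=-\int p^2-2\int p\,d(P_n-P),\qquad \Delta_h=n\{K_{nh}(T)-L_{nh}-Z_n\}.$$
Note that $Z_n$ depends on neither $h$ nor $T$.

**LEMMA 1.** *There is a universal constant $C$ such that, for any partition $h$, any finite $T\ge2\tau$ and any $x>0$, with probability at least $1-15\sqrt n\,e^{-x}$,*
$$|\Delta_h|\le C\Big(\frac\tau TR_h+Tx\Big)\quad\text{and}\quad V_h\le C(R_h+Tx).\tag{1}$$

**LEMMA 2.** *Let $p$ vanish outside $Q$. There is a universal constant $C_0\ge1$ such that, with probability one, the following holds for all large $n$. For all integers $T\in[2\tau,n]$ and $k\in[1,2dn]$, every grid with at most $k$ cuts satisfies (1) with $C=C_0$ and*
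$$x=k\log(ednT/k)+4\log n .$$

Both lemmas are proved in Section 6.

**Proof of Theorem 1.** The grid $h^0$ has at most $\sqrt n$ cells, each of volume at least $n^{-1/2}$. Bernstein's inequality therefore gives $\max|p_{nh^0}-p_{h^0}|\to0$ almost surely. Also $p_{h^0}\to p$ in $L^2$ and $p_{h^0}\le\tau$, so $\max p_{h^0}\to\tau$. Hence, almost surely, $L_{nh^0}\to0$ and eventually $\tau\le\tau_n\le\tau+3$. In particular, the second assertion of the theorem implies the first. Fix an outcome for which these facts and Lemma 2 hold, and take $n$ large.

Merging adjacent empty slabs does not alter the occupied cells. It therefore leaves $L_{nh}$, $k_h$ and $K^*_{nh}$ unchanged. In proving inequalities between these quantities we may thus assume that $h$ has at most $2k_h$ cuts. Write $L=L_{nh}$, $\ell=\ell_h$ and $t=k_h/n$. Since $k\log(edn/k)$ increases on $[1,dn]$,
$$\log n\le k_h\log(ed/t).\tag{2}$$

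Take $A_0=8C_0$ and apply Lemma 2 with $k=2k_h$ and $T=\tau_n\ell$. By (2), $x\le8k_h\ell$, so
$$|K_{nh}(\tau_n\ell)-L-Z_n|\le C_0L/\ell+8C_0\tau_nt\ell^2 .$$
As $\ell\ge8C_0$, every grid satisfies
$$\frac L2\le\Big(1-\frac{C_0}\ell\Big)L\le K^*_{nh}-Z_n\le\Big(1+\frac{C_0}\ell\Big)L+2\tau_nt\ell^3.\tag{3}$$

The main step is to show that, with $\gamma=1/(2\beta)$,
$$t\le c_1L^{1+\gamma}\quad\text{whenever }L\le\epsilon_0.\tag{4}$$
Here $\epsilon_0$ and the $c_i$ are positive and depend only on $d,\tau,\kappa,\alpha,\beta$.

Put $\rho=w_h^{-1/2}$. Condition 1 gives $\rho\ge(\alpha/L)^\gamma$, and we choose $\epsilon_0$ so that this is at least $2\tau\ge2$. Now take $T=\lceil2\tau\rceil$. Consider an occupied slab of width $u$. Each of its cells has $m\le nu/\rho^2$.

If $nu\le\rho$, an occupied cell of the slab has $m\le1/\rho$ and $\lambda\le1/2$. It contributes $D^2/m\ge\rho/4$ to $nL$. If $nu>\rho$, the cells of the slab contribute to $V_h$ at least
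$$\sum_{I\subset\text{slab}}\frac{\lambda}{1+m}\ge\frac{\kappa nu}{1+nu/\rho^2}\ge\frac{\kappa\rho}2 .$$
Some coordinate has at least $k_h/d$ occupied slabs, and these are disjoint. Hence $k_h\rho\le c_2(nL+V_h)$. Bounding $V_h$ by Lemma 2 and using (2), we obtain
$$t\rho\le c_3\{L+t\log(ed/t)\}.$$
If $c_3\log(ed/t)\le\rho/2$, then $t\le2c_3L/\rho$. Otherwise $t<ed\exp\{-\rho/(2c_3)\}$. Since $\rho\ge(\alpha/L)^\gamma$, (4) holds in both cases.

We have $t\ge1/n$ and $\ell\ge\log(1/t)$, and $\ell$ is at most a constant multiple of $\log(ed/t)$. By (4), therefore, $1/\ell$, $t\ell^3/L$ and $1/(nL)$ tend to zero with $L$, uniformly in $h$ and in large $n$. So for each $\eta\in(0,1)$, (3) yields an $\epsilon>0$ such that
$$|K^*_{nh}-Z_n-L_{nh}|+1/n\le\eta L_{nh}\quad\text{whenever }L_{nh}\le\epsilon.\tag{5}$$

Let $L_n^*=\inf_{H_n}L_{nh}$. It tends to zero by hypothesis and is positive by (5). Comparison with an $h\in H_n$ for which $L_{nh}\le(1+\eta)L_n^*$ gives
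$$K^*_{n\hat h_n}-Z_n\le(1+\eta)^2L_n^* .$$
By (3), $L_{n\hat h_n}\le8L_n^*\le\epsilon$ eventually. Then (5) gives $(1-\eta)L_{n\hat h_n}\le(1+\eta)^2L_n^*$. As $\eta$ is arbitrary, the theorem follows. ∎

**Sufficiency of (∗).** Fix one of the two coordinates $j$. By compactness there are finitely many boxes whose $j$th sides cover $[0,1]$, on each of which some $\partial^rp/\partial y_j^r$ has constant sign and is bounded away from zero. Let $b_j$ be the length of the longest interval of $h$ in coordinate $j$. This interval overlaps the side of one of the boxes in a length $b\ge cb_j$.

Within the overlap, take $r$th differences in direction $j$ with step $b/(r+1)$. Those of $p_h$ vanish, while those of $p$ have modulus at least $c'b^r$. Squaring and integrating over the starting points in the box gives $B_h\ge c''b_j^{2r+1}$. Finally, $w_h$ is at most the larger of the two values of $b_j$. So the bias bound holds with $\beta=2r+1$, where $r$ is the largest order used.

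**Proof of Theorem 2.** Take $T=T_n$ and $x=\log\#H_n+2\log n$. By Lemma 1 and the Borel–Cantelli lemma, almost surely (1) holds for all $h\in H_n$ and all large $n$. Put $a_n=n^{1/(1+\beta)}$, so that $Tx=o(a_n)$.

If $v_h\ge1/a_n$, then $nB_h\ge\alpha a_n$. Otherwise $V_h\ge n/(1+nv_h)\ge a_n/2$. In view of the second inequality in (1), $nL_{nh}\ge ca_n$ in both cases. The first inequality now gives
$$\max_{h\in H_n}|K_{nh}(T_n)-Z_n-L_{nh}|/L_{nh}\to0,$$
which implies the theorem. ∎

## 4. Proof of Theorem 3

We use the familiar device of sparse bumps at unknown locations; compare Donoho and Johnstone (1994). Let $a\ge112M$ be a multiple of 4. Choose an integer $J$ with $\log(\sqrt J/2)\ge4(2a^2+1)$. Let $\psi$ vanish outside $[0,1]$ and interpolate linearly the values $0,\sqrt3,-\sqrt3,0$ at $0,\frac14,\frac34,1$. Then $\int\psi=0$, $\int\psi^2=1$, and $|\psi'|=4\sqrt3$ almost everywhere on $(0,1)$.

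For $r\ge1$ divide $[2^{-r},2^{1-r})$ into $s_r$ equal *blocks*, and each block into $J$ *sites* of length $u_r=2^{-r}/(s_rJ)$. Set
$$n_r=\lceil s_r^{1+\beta}\rceil,\qquad\epsilon_r=a(n_ru_r)^{-1/2}.$$
A vector $\theta_r\in\{1,\dots,J\}^{s_r}$ marks one site in each block. Let $f_r(y)$ be the sum of $\epsilon_r\psi((y-z)/u_r)$ over the left endpoints $z$ of the marked sites, so that $\int f_r^2=a^2s_r/n_r$. The family $\mathcal F$ consists of the densities
$$p(y)=\frac34+\frac y2+\sum_rf_r(y),\qquad 0\le y<1 .$$

For fixed $r$, $\epsilon_r$ has order $s_r^{-\beta/2}$ and $s_r/n_r$ has order $s_r^{-\beta}$. Since $2\sigma<\beta<2$, increasing integers $s_r$ can be chosen successively so that
$$\sqrt3\,\epsilon_r\le\frac14,\qquad u_r\le\epsilon_r\le2^{-r}u_r^\sigma,\qquad\frac{\Lambda_r^2}{s_r^2}\le\frac{s_r}{n_r},\qquad\frac{a^2s_r}{n_r}\le2^{-r}\frac{s_i}{n_i}\quad(i<r),\tag{6}$$
where $\Lambda_r=\frac12+4\sqrt3\sum_{i<r}\epsilon_i/u_i$.

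Let $h(\theta_r)$ have cuts at the multiples of $1/s_r$ and at the points, endpoints included, that divide each marked site into $a$ equal parts. Let $H_{n_r}$ consist of these grids. For other $n$ let $H_n$ contain only the one-cell grid. Then $\log\#H_n\le n^{1/(1+\beta)}\log J$.

**Proof of (a).** The range of $p$ follows from (6). So does Hölder continuity, because the Hölder seminorm of $f_r$ is at most $4\sqrt3\,\epsilon_ru_r^{-\sigma}$.

Consider any cell of length $v$. If the blocks contained in it have total length at least $v/2$, then $p=3/4+y/2$ on a subset of measure at least $v/4$. Otherwise the cell overlaps a single block in a length at least $v/4$, and on a block $p$ has at most five linear pieces. In either case, on a subset of measure at least $v/20$, $p$ agrees with a linear function whose slope has modulus at least $1/2$. Thus $B_h\ge(v_h/20)^3/48$ for every grid.

It remains to check Condition 2 for $h\in H_{n_r}$. Drop the subscript $r$ from $s,n,u,\epsilon$. All cuts of $h$ are multiples of $u/a$. The sites marked in $p$ consist of $as$ intervals between consecutive such multiples, and on each of them $p$ is linear with $|p'|\ge\epsilon/u$. Hence
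$$B_h\ge as\Big(\frac\epsilon u\Big)^2\frac{(u/a)^3}{12}=\frac s{12n}\ge\frac{v_h^\beta}{24}.$$

**Proof of (b).** Let $h=h(\theta_r)$ correspond to the true marks. Split $p$ into $f_r$, the sum $\sum_{i>r}f_i$, and a remainder with Lipschitz constant at most $\Lambda_r$. By direct calculation and (6), their squared approximation errors on $h$ are at most $4s/n$, $s/n$ and $s/n$. So $B_h\le16s/n$. Since $h$ has at most $(a+2)s$ cells,
$$EL_{nh}\le\{16+\tfrac32(a+2)\}s/n\le7as/n .$$
Thus $L_{nh}\le28as/n$ with probability at least $3/4$.

Now let all the marks be independent and uniform, and condition on those at levels other than $r$. Let $\hat\theta_r$ index the density closest to $\hat p_n$ in $L^2$. Let $\pi$ be the probability that $\hat\theta_r$ and $\theta_r$ differ in at most $s/2$ places.

If the sample were instead drawn from $p-f_r$, independently of $\theta_r$, this probability would be at most $(2/\sqrt J)^s$. The Kullback–Leibler divergence of the actual joint law from this one is at most $2n\int f_r^2=2a^2s$. Applying the data processing inequality to the event in question, as in Fano's lemma, gives
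$$\pi s\log(\sqrt J/2)\le2a^2s+\log2 .$$
Hence $\pi\le1/4$.

Each differing mark contributes $2a^2/n$ to the squared distance between two densities. By the triangle inequality, $\int(\hat p_n-p)^2\ge a^2s/(4n)$ with probability at least $3/4$. Therefore, at every $n=n_r$, the event in (b) has probability at least $1/2$ on average over the marks. By Fatou's lemma the upper limit of its probability also has average at least $1/2$, and (b) follows. ∎

## 5. Proof of Theorem 4

Write $\|\cdot\|$ for the $L^2$ norm. Let $\varphi_j(y)=\sqrt2\cos\pi jy$ and $\tilde p_i=1+\sum_{j=1}^i(\int\varphi_j\,dP_n)\varphi_j$. For $n\ge4$, let $\hat\imath$ be the least integer $i\in[n^{1/4},n^{1/2}]$ such that
$$\|\tilde p_{i'}-\tilde p_i\|\le4\sqrt{i'/n}\quad\text{for }i\le i'\le n^{1/2}.$$
Put $\tilde p=\tilde p_{\hat\imath}$. The rule $\tilde h_n$ minimizes $\|p_{nh}-\tilde p\|$ over $H_n$ to within $1/n$. Comparison with a more accurate estimate is the idea behind the double kernel method of Devroye (1989), and the choice of $\hat\imath$ follows Lepski (1991).

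We have
$$\|p_{n\tilde h_n}-p\|\le\inf_{H_n}\|p_{nh}-p\|+2\|\tilde p-p\|+1/n .$$
It is therefore enough to prove that, almost surely,
$$\|\tilde p-p\|=o(n^{-1/3})\quad\text{and}\quad\liminf_n\ n^{2/3}\inf_{\text{all grids}}L_{nh}>0.\tag{7}$$

We use Talagrand's inequality in the following form (Massart, 2000). Let $\xi$ be the supremum of $|\int g\,d(P_n-P)|$ over a countable class with $|g|\le b$ and $\operatorname{Var}g(X_1)\le\tau$. Then, for a universal $C$,
$$\Pr\big\{\xi>2E\xi+C(\sqrt{\tau x/n}+bx/n)\big\}\le e^{-x}.$$
This applies to $\xi_i=\|\tilde p_i-E\tilde p_i\|$, with $b=\sqrt{2i}$ and $E\xi_i\le\sqrt{2i/n}$. Taking $x=2\log n$ shows that, almost surely for large $n$, $\xi_i\le3\sqrt{i/n}$ for all $i\in[n^{1/4},n^{1/2}]$.

Integration by parts gives $\sum_j j^2(\int p\varphi_j)^2<\infty$, so $\|E\tilde p_i-p\|=o(1/i)$. Fix $\eta>0$ and put $i_0=\lceil\eta n^{1/3}\rceil$. Eventually $\|E\tilde p_{i_0}-p\|\le\sqrt{i_0/n}$. By orthogonality,
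$$\|\tilde p_{i'}-\tilde p_{i_0}\|\le\xi_{i'}+\sqrt{i_0/n}\quad\text{for }i'\ge i_0 .$$
Hence $\hat\imath\le i_0$ and $\|\tilde p-p\|\le8\sqrt{i_0/n}$. This proves the first part of (7).

For the second part, note that $p'\ne0$, and hence $p>0$, on a set of positive measure. So there are $c,\delta>0$ and a set $F\subset(\delta,1-\delta)$ of positive measure such that, for $y\in F$ and $|z-y|\le\delta$,
$$p(z)\ge c,\qquad|p'(y)|\ge c,\qquad|p(z)-p(y)-p'(y)(z-y)|\le|p'(y)(z-y)|/100 .$$
Let $b=n^{-1/3}\le\delta$. At least $|F|/b$ of the blocks $[ib,(i+1)b)$ meet $F$. Divide each such block into thirds. Call it *good* if $|nP_n(Y)-nP(Y)|\ge\sqrt{nb}$ for every interval $Y$ with one endpoint in each outer third.

A good block contributes at least $c'/n$ to the loss of every grid. Indeed, if an outer third contains no cut, then $p_{nh}$ is constant there, and the last display gives a contribution of at least $c'b^3=c'/n$. Otherwise some such $Y$ is a union of cells, and the contribution is at least $(P_n(Y)-P(Y))^2/b\ge1/n$.

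Replace the sample by a Poisson process with intensity $np$. On each outer third, measure the centered counts outward from the middle third. By Kolmogorov's inequality they stay within $\sqrt{\tau nb}$ with probability at least $2/3$. By the central limit theorem, the centered count of the middle third exceeds $(1+2\sqrt\tau)\sqrt{nb}$ with probability bounded away from zero. Thus the blocks are good independently, with probabilities bounded away from zero.

By Hoeffding's inequality there are at least $c_1n^{1/3}$ good blocks, except with probability $\exp(-c_2n^{1/3})$, for some $c_1,c_2>0$. Conditioning on a total of $n$ points recovers the sample and multiplies this bound by at most $3\sqrt n$. The Borel–Cantelli lemma completes the proof of (7). ∎

## 6. Proofs of the lemmas

Poissonization is used as in Rosenblatt (1975) and Stone (1985). Truncation makes exponential moments available for cells of every size. In this section $C$ denotes universal constants.

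**LEMMA 3.** *Let $N$ be Poisson with mean $\lambda$, and let $m>0$ and $q=\lambda/m\le1/2$. Put $D=|N-\lambda|$ and*
$$V=\frac\lambda{1+m},\qquad S=\frac{D^2}{m+D},\qquad W=N\min\Big\{\frac{N-1}m,1\Big\}-2qN+q\lambda .$$
*Then $Ee^{-S/10}\le e^{-V/40}$ and $Ee^{\pm W/48}\le e^{CqV}$.*

**PROOF.** Assume $\lambda>0$. Since $ED^2=\lambda$ and $ED^4=\lambda+3\lambda^2$, we have $ED^3\le\lambda\sqrt{1+3\lambda}\le\lambda(1+m)$. By the Cauchy–Schwarz inequality,
$$ES\ge\frac{\lambda^2}{E[D^2(m+D)]}\ge\frac V2 .$$
Also $ES^2\le\min\{\lambda,(\lambda+3\lambda^2)/m^2\}\le5V$, as is seen by treating $m\le1$ and $m>1$ separately. The first assertion follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.

Put $\mu=\min(\lambda,q)\le2V$. The identity $E[Nf(N-1)]=\lambda Ef(N)$ gives $EW=-\lambda E(N/m-1)_+$. For $y\ge0$ we have $(y-1)_+\le\min\{y,(y-q)^2\}$, so $|EW|\le q\mu$. Because $e^y\le1+y+y^2e^{|y|}$, it remains to show that
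$$E\big[W^2e^{|W|/48}\big]\le Cq\mu.\tag{8}$$

Suppose that $\lambda\le1$. If $N=0$, then $W=q\lambda$. If $N=1$, which has probability at most $\lambda$, then $|W|\le2q$. These two cases contribute at most $Cq^2\lambda\le Cq\mu$. Next, $q\le\min(1,1/m)=\mu/\lambda$. So if $N=j\ge2$, which has probability at most $\lambda^2/j!$, then $|W|\le\min(j,j^2\mu/\lambda)$. These cases contribute at most $C\mu^2\le Cq\mu$.

Suppose that $\lambda>1$, so that $m>2$ and $\mu=q$. Let $U=(D^2-N)/m$. If $N\le m+1$, then $W=U$ and $N,D\le2m$, whence $|W|\le3S+2$. If $N>m+1$, then $0\le W\le\min(U,N)$ and $D\ge N/2\ge m/2$, whence $N\le6S$. In all cases
$$|W|\le\min(|U|,\,6S+2).$$
Since $ED^8\le C\lambda^4$, we have $EU^4\le Cq^4$. Bernstein's inequality gives $\Pr(D\ge s)\le2\exp\{-s^2/(2(m+s))\}$. Thus $\Pr(S\ge y)\le2e^{-y/2}$ and $Ee^{S/4}\le3$. Now (8) follows from the Cauchy–Schwarz inequality. ∎

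**Proof of Lemma 1.** Put
$$\Phi(N,m)=N\min\{(N-1)/m,T\},\qquad W_I=\Phi(N,m)-2qN+q\lambda .$$
Let $f=p_h-p$ and $G=\sum_if(X_i)-n\int fp$. Expanding the squares gives
$$\Delta_h=2\sum\{Nq-\Phi(N,m)\}+2n\int p\,d(P_n-P)=-2\sum W_I-2G.\tag{9}$$

Compute $S_h$, $W_I$ and $G$ first from a Poisson process with intensity $np$. Apply Lemma 3 to each cell with $Tm$ in place of $m$. Independence of the counts, with Fatou's lemma if there are infinitely many cells, gives
$$Ee^{-S_h/(10T)}\le e^{-V_h/(40T)},\qquad Ee^{\pm\sum W_I/(48T)}\le e^{C\tau V_h/T^2}.$$
Since $|f|\le\tau\le T$,
$$\log Ee^{\pm G/T}=n\int(e^{\pm f/T}-1\mp f/T)\,p\le n\tau B_h/T^2 .$$
By Markov's inequality, except with probability $5e^{-x}$,
$$V_h\le4S_h+40Tx,\qquad\Big|\sum W_I\Big|\le C\frac\tau TV_h+48Tx,\qquad|G|\le\frac\tau TnB_h+Tx .$$
The process has exactly $n$ points with probability at least $1/(3\sqrt n)$. Conditioning on this event and using (9) proves the lemma. ∎

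**Proof of Lemma 2.** Fix $n,T,k$, and note that $T\ge2$ and $x\ge k$. In each coordinate divide $Q$ into $nT$ half-open strips of width $1/(nT)$. Given a grid $h$ with at most $k$ cuts, let $\Omega$ be the union of the strips containing its cuts. Let $h'$ be the grid obtained by moving each cut to the left edge of its strip. Both $\Omega$ and $h'$ are determined by a set of at most $k$ strips, and there are at most $(ednT/k)^k$ such sets.

For each set, $nP(\Omega)\le k\tau/T\le k/2$. Hence
$$\Pr\{nP_n(\Omega)>2x\}\le e^{(e-1)k/2-2x}\le e^{-x}.$$
Apply Lemma 1 to each $h'$, and sum over the sets of strips and over $T$ and $k$. The total exceptional probability is at most $2dn^2\cdot16\sqrt n\cdot n^{-4}$, which is summable. We may therefore assume that every $h'$ satisfies (1) and that every $\Omega$ satisfies $nP_n(\Omega)\le2x$. It remains to transfer (1) from $h'$ to $h$.

Each cell $I$ of $h$ is moved to a set $I'$, which is either a cell of $h'$ or empty. Primes denote the quantities attached to $I'$, all taken to be zero when $I'$ is empty. Put $\nu=|N-N'|$ and $\delta=n|I\triangle I'|$. The sets $I\triangle I'$ lie in $\Omega$, and no point belongs to more than two of them. Thus $\sum\nu\le4x$ and $\sum\delta\le2k/T$, so that
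$$\sum(T\nu+T^2\delta)\le6Tx.\tag{10}$$
For each cell,
$$|m-m'|\le\delta,\quad|\lambda-\lambda'|\le\tau\delta,\quad|D-D'|\le\nu+\tau\delta,\quad|q-q'|\le\min(\tau,2\tau\delta/m).$$

The function $TD^2/(Tm+D)$ is $T$-Lipschitz in $D$ and $T^2$-Lipschitz in $m$. The term $T\lambda/(1+Tm)$ changes by at most $2T\tau\delta$. Also $nB_h=n\int p^2-\sum\lambda q$, and $\lambda q$ changes by at most $3\tau^2\delta$. By (10),
$$|R_h-R_{h'}|+|V_h-V_{h'}|\le CTx.\tag{11}$$

Next consider $\Phi$. With $g(N)=\min\{(N-1)/m,T\}$, we have $Ng(N)\ge(N-1)g(N+1)$. Therefore $0\le\Phi(N+1,m)-\Phi(N,m)\le2T$. As a function of $m$, $\Phi$ varies only where $N\ge2$ and $m\ge(N-1)/T$, and there its derivative has modulus $N(N-1)/m^2\le2T^2$. Changing first $N$ and then $m$ gives
$$|\Phi-\Phi'|\le2T\nu+2T^2\delta .$$

Finally,
$$|Nq-N'q'|\le\tau\nu+N|q-q'|\le\tau\nu+2\tau T\delta+\tau N1\{N>Tm\}.$$
When $N>Tm$ we have $D\ge N/2\ge Tm/2$, so $TD^2/(Tm+D)\ge TN/6$. The last terms therefore sum to at most $6\tau S_h/T$. By (9) and (10),
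$$|\Delta_h-\Delta_{h'}|\le CTx+12\tau S_h/T.\tag{12}$$
Inequalities (11) and (12), together with (1) for $h'$, give (1) for $h$ with a larger universal constant. ∎
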